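# Distribution-Constrained Empirical Bayes Denoising with Nearly Parametric Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-constrained denoiser estimates latent variables subject to the requirement that the estimates have the same distribution as the latent variables. Existing nonparametric guarantees for this problem inherit the logarithmic rate of deconvolution. We show that this rate need not enter the risk. In the Gaussian model, in any fixed dimension, we give a convex program whose risk exceeds that of the distribution-constrained oracle by at most $n^{-1+o(1)}$, with no regularity assumption on the transport map. The denoised data retain the usual deconvolution rate, and their first $k$ moments are unbiased up to a superpolynomially small error, where $k$ may be as large as $o(\log n)$. Each fixed moment is also estimated efficiently. The threshold $k=o(\log n)$ is sharp for all procedures. By contrast, transporting onto the nonparametric maximum likelihood estimate has regret at least of order $(\log n)^{-2}$, even for a Gaussian prior. We also obtain nearly parametric rates for the oracle with finitely many moment constraints.

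## 1 Introduction

### 1.1 Problem Statement and Motivation

Let $(\Theta_1,Z_1),\dots,(\Theta_n,Z_n)$ be i.i.d. copies of a pair satisfying
$$
\Theta\sim G,\qquad (Z\mid\Theta)\sim\mathcal N(\Theta,I_d).\tag{1.1}
$$
The dimension $d$ is fixed, the prior $G$ is unknown, and only $\mathbf Z=(Z_1,\dots,Z_n)$ is observed. The posterior mean $b(z)=\mathbb E[\Theta\mid Z=z]$ minimizes squared error, but a histogram of posterior means is too narrow. Since Eddington (1940) and Louis (1984), statisticians have sought one list of estimates that is accurate both for the individual units and as a picture of the population.

Jaffe, Ignatiadis and Sen (2025), henceforth JIS, pose the empirical Bayes (EB) version of this problem. They ask for a data-driven denoiser whose output resembles a sample from $G$ and whose risk is close to that of the best constrained oracle. Their method estimates $G$ and then optimally transports the EB estimates onto that estimate. Under a regularity assumption on the transport map, its squared distance to the oracle is $O_{\mathbb P}(1/\log n)$ in the nonparametric Gaussian model. They also observe that deconvolution lower bounds force this distance to be logarithmic in the worst case.

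This suggests that an accurate histogram costs us the main statistical advantage of EB, namely regret close to $1/n$. We show that it does not.

The data locate $G$ only within a set of priors whose Wasserstein diameter decays logarithmically. Each member of this set is a plausible target, but the targets have different transport costs. We choose the cheapest one. Done naively, this brings back some overshrinkage, because the cheapest target tends to understate the variance by several standard errors. We therefore also force many moments to equal their unbiased estimates. The work lies in showing that this removes the bias at almost no cost, and in determining how many moments can be treated this way.

### 1.2 Regret and Calibration

A *procedure* $\hat\theta=(\hat\theta_1,\dots,\hat\theta_n)$ is a function of $\mathbf Z$ and independent randomness. Its *ensemble* $\hat H$ is the empirical measure of its outputs, and its risk is
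$$
R(\hat\theta)=\mathbb E\Big[\frac1n\sum_{i=1}^n|\hat\theta_i-\Theta_i|^2\Big].
$$
Write $R_{\mathcal B}=\mathbb E|b(Z)-\Theta|^2$ for the Bayes risk. The distribution-constrained oracle has risk
$$
R_{\mathcal{DCB}}=\min\big\{\mathbb E|\delta(Z)-\Theta|^2:\ \delta(Z)\sim G\big\},
$$
and we call $R(\hat\theta)-R_{\mathcal{DCB}}$ the *regret*.

No procedure can have $\mathbb E\hat H=G$ for every $G$, since mutually singular priors can generate almost identical data. We can, however, impose this equality moment by moment. Let $\gamma$ denote the standard Gaussian law and also its density. Let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. A procedure is *$k$-calibrated at $G$* if
$$
\Big|\mathbb E\int p\,d\hat H-\int p\,dG\Big|\le n^{-2}\|p\|_\gamma\qquad\text{for all }p\in\mathcal P_k.
$$

### 1.3 Summary of Results

**Distribution-Constrained Denoising.** Our main result, Theorem 4.3, gives one procedure with all of the following properties.

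- Its regret is at most $n^{-1+o(1)}$.
- It is $k$-calibrated.
- Averages of polynomials over its ensemble are asymptotically equivalent to their unbiased estimators.
- Its ensemble, convolved with the noise, is within Hellinger distance $n^{-1/2+o(1)}$ of the law of $Z$.

The risk bound also holds against oracles that are allowed the same kind of relaxation as the procedure. In the loss used by JIS, the procedure attains their rate under their regularity assumption. It adapts to additional smoothness, and reaches $n^{-1+o(1)}$ at Gaussian priors (Corollary 4.4).

**Moment-Constrained Denoising.** For finitely many constraints, the bound of JIS involves a sequence whose rate is left open (their Appendix C). For any fixed number of moments on a ball, we prove excess risk $n^{-1+o(1)}$ and mean absolute distance to the oracle $n^{-1/2+o(1)}$, in every dimension (Theorem 4.5).

**Lower Bounds.** Over a nonparametric class of priors, $k$-calibration is compatible with regret $n^{-1+o(1)}$ if and only if $k=o(\log n)$. For $\sqrt{\log n}\le k=o(\log n)$, the minimax regret is $e^{\Theta(k)}/n$ (Corollary 5.2). Transporting onto the nonparametric maximum likelihood estimate (NPMLE) has logarithmic regret (Theorem 5.3).

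### 1.4 Related Literature

Constrained Bayes estimation was developed by Louis (1984), Ghosh (1992) and Shen and Louis (1998). The description of the oracle by optimal transport is due to Freirich et al. (2021) and García Trillos and Sen (2024). Liang (2025) approximates a related transport map by small-noise expansions. Kim and Sen (2026) obtain polynomial deconvolution rates when $G$ is itself a Gaussian mixture. We do not need that assumption, and our gain does not come from faster deconvolution. Nearly parametric regret without constraints goes back to Jiang and Zhang (2009) and Saha and Guntuboyina (2020); see Chen and Wu (2026) for sharp bounds by polynomial approximation.

Several of our ingredients have precedents. Minimizing a functional over a confidence region to obtain a one-sided guarantee is the idea of Donoho (1988). Perturbing data to match unbiased moment estimates is the moment adjusted imputation of Thomas et al. (2011). Transport under moment constraints appears in JIS and in Hu and Tabak (2026). Coey and Hung (2022) show that regret is quadratic in the estimation error for EB selection. Lemma B.2 is an analogue for multivariate transport, in which the error is measured in the marginal density rather than in the prior. Converting a duality gap into a distance between maps is familiar from the stability theory of optimal transport (Li and Nochetto, 2021; Wang and Wang, 2026). A cost exponential in the degree also arises in EB estimation of polynomial functions of $\Theta$ (Kang et al., 2026).

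## 2 Preliminaries on Gaussian Mixtures

Throughout, $L=\log n$ and $\epsilon_n=L^{d+1}/\sqrt n$, and $B_r$ is the closed centered ball of radius $r$. The empirical measure of a vector $x=(x_1,\dots,x_n)$ is $H_x$, and $\|x\|_n^2=\frac1n\sum_i|x_i|^2$. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the constant $M$ in our assumptions. All asymptotic bounds are for sufficiently large $n$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly over the priors considered.

Put $f_H=H*\gamma$ and $f=f_G$. Tweedie's formulas give
$$
b(z)=z+\nabla\log f(z),\qquad \nabla b(z)=\operatorname{Cov}(\Theta\mid Z=z).
$$
We use the Hellinger and Le Cam divergences
$$
h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \mathsf{LC}(f,g)=\int\frac{(f-g)^2}{f+g}.
$$
Both are convex, and $h^2\le\mathsf{LC}\le2h^2$. Also $\|f-g\|_1\le 2h(f,g)$.

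Our basic tail assumption is
$$
\int e^{|\theta|^2/M}\,dG(\theta)\le2.\tag{SG}
$$
Let $\hat G$ be an NPMLE, that is, a maximizer of $\prod_if_H(Z_i)$ over all $H$. Let $\hat f=f_{\hat G}$, let $\hat b_i$ be the posterior mean at $Z_i$ under $\hat G$, and let $b_i=b(Z_i)$. Under (SG), Theorem 2.1 of Saha and Guntuboyina (2020), applied with $S=B_{C\sqrt L}$ and $t=\sqrt L$, gives
$$
\mathbb P\big(h^2(\hat f,f)>CL^{3d/2+2}/n\big)\le2e^{-L^2}.
$$
Hence the event
$$
\mathcal E_0=\big\{h(\hat f,f)\le\epsilon_n,\ \max_i|Z_i|\le L\big\}
$$
has negligible complement. On $\mathcal E_0$, the measure $\hat G$ is supported in $B_L$, because otherwise projecting it onto $B_L$ would increase the likelihood. In particular $|\hat b_i|\le L$.

Let $\psi=(\psi_\alpha)_{1\le|\alpha|\le k}$ list the nonconstant Hermite polynomials of degree at most $k$, orthonormal in $L^2(\gamma)$. For a polynomial $p$, define
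$$
\tilde p(z)=\mathbb E\,p(z+\mathrm i\varepsilon),\qquad\varepsilon\sim\gamma.
$$
The mean value property of entire functions gives $\tilde p*\gamma=p$. Thus $\tilde p(Z)$ is unbiased for $\int p\,dG$.

## 3 Oracle Constrained Denoising

Since $\mathbb E[\Theta_i\mid\mathbf Z]=b_i$, every procedure satisfies
$$
R(\hat\theta)=R_{\mathcal B}+\mathbb E\Big[\frac1n\sum_i|\hat\theta_i-b_i|^2\Big].\tag{3.1}
$$
Let $\nu$ be the law of $b(Z)$. If $\nu$ has a density, Brenier's theorem gives $R_{\mathcal{DCB}}=R_{\mathcal B}+W_2^2(\nu,G)$. This value is attained by $\delta_{\mathcal{DCB}}=\nabla\phi\circ b$ for a convex function $\phi$ (García Trillos and Sen, 2024). The formula for the risk holds for arbitrary $\nu$ if the oracle may randomize.

Equation (3.1) also gives $R(\hat\theta)\ge R_{\mathcal B}+W_2^2(\nu,\mathbb E\hat H)$. By lower semicontinuity, any procedure with $\mathbb E\hat H\to G$ weakly has $\liminf R(\hat\theta)\ge R_{\mathcal{DCB}}$. So $R_{\mathcal{DCB}}$ is the right benchmark for all procedures with a consistent histogram.

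Regret is not the same as distance to the oracle. Suppose the conjugate $\phi^*$ is finite, and put $X_i=\delta_{\mathcal{DCB}}(Z_i)$ and $U=2\phi^*-|\cdot|^2$. Whenever the terms are integrable, expanding the squares in (3.1) gives
$$
R(\hat\theta)-R_{\mathcal{DCB}}=\frac2n\sum_i\mathbb E\big[\phi^*(\hat\theta_i)-\phi^*(X_i)-b_i\cdot(\hat\theta_i-X_i)\big]-\mathbb E\int U\,d(\hat H-G).\tag{3.2}
$$
The first term is a Bregman distance to the oracle. The second can offset it, so lower bounds on that distance do not bound the regret. When $G=\gamma$, we have $X_i=\rho Z_i$ with $\rho=2^{-1/2}$, and (3.2) becomes
$$
R(\hat\theta)-R_{\mathcal{DCB}}=\rho\,\mathbb E\|\hat\theta-\rho\mathbf Z\|_n^2+(1-\rho)\big(\mathbb E\|\hat\theta\|_n^2-d\big).\tag{3.3}
$$

## 4 Empirical Constrained Denoising

### 4.1 Arbitrary Likelihoods

We first isolate the principle in a setting without calibration. In this subsection the likelihood is arbitrary, and $G$ is supported in a compact convex set $K$. Let $X=(X_1,\dots,X_n)$ be the outputs of the possibly randomized oracle. They are i.i.d. with law $G$. Write $\mathbf b=(b_1,\dots,b_n)$.

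**Proposition 4.1.** *Let $\hat{\mathbf b}\in K^n$ and a nonempty closed set $\mathcal C\subseteq K^n$ be computed from the data, and suppose that*
$$
\mathbb P\big(\|\hat{\mathbf b}-\mathbf b\|_n\le r,\ X\in\mathcal C\big)\ge1-\pi.
$$
*Take a point of $\mathcal C$ nearest to $\hat{\mathbf b}$ and move it a distance $2r$ toward $\hat{\mathbf b}$ in the norm $\|\cdot\|_n$, stopping if it arrives. The resulting $\hat\theta$ is within $2r$ of $\mathcal C$ and satisfies*
$$
R(\hat\theta)\le R_{\mathcal{DCB}}+r^2+\pi\operatorname{diam}(K)^2.
$$

*Proof.* On the stated event,
$$
\|\hat\theta-\mathbf b\|_n\le r+\big(\|X-\hat{\mathbf b}\|_n-2r\big)_+\le\max\{r,\|X-\mathbf b\|_n\}.
$$
Square this and apply (3.1). ∎

For example, $\mathcal C$ may consist of the vectors whose induced law of $Z$ is close to a pilot estimate. This requires only density estimation, and it applies to discrete and heterogeneous likelihoods. However, the procedure can bias the moments by as much as their standard errors or more, which would invalidate downstream inference. We now remove this bias in model (1.1).

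### 4.2 Distribution-Constrained Denoising

**Algorithm 1.** The inputs are a degree $k$, a centered ball $K$ and a radius $s$.

1. Compute $\hat f$, the estimates $\hat b_i$, and $\hat m=\frac1n\sum_i\tilde\psi(Z_i)$.
2. Over probability measures $\kappa_1,\dots,\kappa_n$ on $K$, with $H_\kappa=\frac1n\sum_i\kappa_i$, minimize
$$
\frac1n\sum_i\int|\eta-\hat b_i|^2\,d\kappa_i(\eta)
$$
subject to
$$
\Big|\int\psi\,dH_\kappa-\hat m\Big|\le e^{-L^2},\tag{M}
$$
$$
\mathsf{LC}(f_{H_\kappa},\hat f)\le s^2.\tag{F}
$$
3. Choose a minimizer $\hat\kappa$ measurably, and draw $\hat\theta_i\sim\hat\kappa_i$ independently. If the program is infeasible, let every $\hat\kappa_i$ be the point mass at zero.

The program is convex. By compactness, it has a minimizer whenever it is feasible.

Besides (SG), we make two nondegeneracy assumptions. The first concerns the posterior covariance:
$$
\operatorname{Cov}(\Theta\mid Z=z)\succeq e^{-M(1+|z|)}I_d\qquad\text{for all }z.\tag{PC}
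$$
The second keeps the first $k$ moments away from the boundary of the moment space, where unbiased estimates need not be the moments of any distribution. For a parameter $u\ge k$, we assume
$$
\int|\nabla p(\theta)|^2e^{-|\theta|^2/4}\,dG(\theta)\ge e^{-Mu}\operatorname{Var}_\gamma(p)\qquad\text{for all }p\in\mathcal P_k.\tag{ND}
$$
Neither assumption involves the transport map, and neither requires $G$ to have a density.

**Lemma 4.2.** *Each of the following holds for a suitable $M$.*

1. *(PC) holds if $G$ is compactly supported and not supported in a hyperplane. It also holds if $G=G'*\mathcal N(0,\tau^2I_d)$ for some $G'$ and $\tau>0$.*
2. *For fixed $k$, (ND) holds with $u=k$ if no nonzero member of $\mathcal P_{k-1}$ vanishes on the support of $G$.*
3. *(ND) holds for all $k$ with $u=k\log(ek)$ if $G$ dominates a positive multiple of Lebesgue measure on some cube.*
4. *(ND) holds for all $k$ with $u=k$ if $G$ has a density bounded below by $e^{-M'(1+|\theta|^2)}$. Here $M$ depends only on $d$ and $M'$.*

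We compete with a benchmark that is at least as strong as $R_{\mathcal{DCB}}$. Let $R_*$ be the infimum of $\mathbb E|\delta(Z)-\Theta|^2$ over all maps $\delta$ for which the law $H$ of $\delta(Z)$ satisfies (SG) and
$$
\int\psi\,dH=\int\psi\,dG,\qquad h(f_H,f)\le s/8.\tag{4.1}
$$
Taking $H=G$ shows that $R_*\le R_{\mathcal{DCB}}$.

**Theorem 4.3.** *Fix $d$ and $M$, and let $k=k_n$ and $u=u_n$ satisfy $1\le k\le u=o(\log n)$. Run Algorithm 1 with*
$$
K=B_L,\qquad s=n^{-1/2}e^{\sqrt{uL}}=n^{-1/2+o(1)}.
$$
*For every fixed $A>0$ and all large $n$, the following hold uniformly over priors satisfying (SG), (PC) and (ND).*

**(a) Regret.**
$$
R(\hat\theta)-R_{\mathcal{DCB}}\le R(\hat\theta)-R_*\le\frac{e^{C\sqrt{\log n}}+e^{Cu}}{n}=n^{-1+o(1)}.
$$

**(b) Calibration.** *For all $p\in\mathcal P_k$,*
$$
\Big|\mathbb E\int p\,d\hat H-\int p\,dG\Big|\le n^{-A}\|p\|_\gamma.
$$

**(c) Efficiency.** *For each fixed polynomial $p$ of degree at most $k$,*
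$$
\mathbb E\Big|\frac1n\sum_ip(\hat\theta_i)-\frac1n\sum_i\tilde p(Z_i)\Big|^2\le n^{-3/2+o(1)}.
$$

**(d) Deconvolution.** *We have $h(f_{\hat H},f)\le2s$ with probability at least $1-n^{-A}$, and $\mathbb EW_2^2(\hat H,G)\le C/\log n$.*

By (c),
$$
\sqrt n\int p\,d(\hat H-G)\ \Rightarrow\ \mathcal N\big(0,\operatorname{Var}\tilde p(Z)\big).
$$
This variance is the efficiency bound when $G$ has a density, since the mixture model then has a full tangent space (van der Vaart, 1998, Section 25.5). If $k_n\to\infty$, the same denoised data set has this property for every polynomial.

By (d), for any functional $T$, the error $|T(\hat H)-T(G)|$ is with high probability at most
$$
\sup\big\{|T(H)-T(G)|:\ h(f_H,f)\le2s\big\}.
$$
Up to a constant, this is Le Cam's two-point lower bound, with unrestricted alternatives, at sample size $n^{1-o(1)}$.

The next result concerns the loss used by JIS. Its case $\beta=1$ is their regularity assumption (R).

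**Corollary 4.4.** *In the setting of Theorem 4.3, fix $G$ and suppose that $\nabla\phi$ is Lipschitz. Let $\mathcal D_n=\mathbb E\|\hat\theta-\delta_{\mathcal{DCB}}(\mathbf Z)\|_n^2$.*

1. *If the derivatives of $\phi^*$ of orders $1,\dots,\beta$ are Lipschitz on $\mathbb R^d$, then $\mathcal D_n=O((\log n)^{-\beta})$.*
2. *If $\phi^*$ is a polynomial of degree at most $k$, with $k\ge2$, then $\mathcal D_n\le n^{-1+o(1)}$. This includes every nondegenerate Gaussian prior.*

The algorithm does not use $\beta$, and it is not told whether $G$ is Gaussian.

### 4.3 Moment-Constrained Denoising

Fix $k\ge2$ and a centered ball $K$. The general-constrained problem of JIS, with moment and support constraints, is
$$
R_{\mathcal{GCB}}=\min\Big\{\mathbb E|\delta(Z)-\Theta|^2:\ \delta(Z)\in K,\ \ \mathbb E\psi(\delta(Z))=\int\psi\,dG\Big\}.
$$

**Theorem 4.5.** *Suppose that $G$ is supported in $K$ and that no nonzero member of $\mathcal P_k$ vanishes on its support. Then the minimizer $\delta_{\mathcal{GCB}}$ exists and is almost surely unique. Algorithm 1 with constraint (F) omitted satisfies Theorem 4.3(b), and*
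$$
|R(\hat\theta)-R_{\mathcal{GCB}}|\le\frac{e^{C\sqrt{\log n}}}{n},\qquad
\mathbb E\Big[\frac1n\sum_i|\hat\theta_i-\delta_{\mathcal{GCB}}(Z_i)|\Big]\le\frac{e^{C\sqrt{\log n}}}{\sqrt n}.
$$
*Here $C$ depends on $G$, $K$ and $k$.*

No continuity of $\delta_{\mathcal{GCB}}$ is assumed, and the exponents do not depend on the dimension. The remaining proofs for this section are in Appendix B.

## 5 Lower Bounds

The proofs for this section are in Appendix C.

### 5.1 The Price of Calibration

**Theorem 5.1.** *There is $c>0$ such that, for all large $n$ and every $k\ge4$, there is a prior $G_1$ with $\frac12\le dG_1/d\gamma\le\frac32$ and the following property. Every procedure that is $k$-calibrated at both $\gamma$ and $G_1$ satisfies, at $G=\gamma$,*
$$
R(\hat\theta)-R_{\mathcal{DCB}}\ge\frac cn\exp\Big(\frac{\min\{k,\log n\}}{12}\Big).
$$

Fix $M$ sufficiently large in terms of $d$. Let $\mathcal G$ be the class of priors that satisfy (SG) and (PC) and have a density at least $e^{-M(1+|\theta|^2)}$. Define
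$$
\mathfrak R_n(k)=\inf_{\hat\theta}\ \sup_{G\in\mathcal G}\ \big(R(\hat\theta)-R_{\mathcal{DCB}}\big),
$$
where the infimum is over procedures that are $k$-calibrated at every $G\in\mathcal G$.

**Corollary 5.2.** *Let $k_n\ge4$. Then $\mathfrak R_n(k_n)=n^{-1+o(1)}$ if and only if $k_n=o(\log n)$. If $\sqrt{\log n}\le k_n=o(\log n)$, then $\mathfrak R_n(k_n)=e^{\Theta(k_n)}/n$.*

### 5.2 Transport onto the NPMLE

**Theorem 5.3.** *Let $d=1$ and $G=\gamma$. Couple the empirical measure of $\hat b_1,\dots,\hat b_n$ optimally with the NPMLE $\hat G$, and let $\hat\theta$ be the barycentric projection of this coupling, as in Algorithm 2 of JIS. Then, for large $n$,*
$$
R(\hat\theta)-R_{\mathcal{DCB}}\ge c(\log n)^{-2}.
$$

The improvement in Theorem 4.3 therefore comes from changing the procedure. A sharper analysis of this plug-in method could not give it.

## 6 Discussion

Deconvolution limits how well one can recover the oracle's map, but it does not prevent one from attaining the oracle's risk. The quantity that governs the regret is the number of moments that must be reproduced without bias.

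Several questions remain. We have not identified the constant in $e^{\Theta(k)}$. The factor $e^{C\sqrt{\log n}}$ comes only from (PC). The proof replaces it by a power of $\log n$ when the posterior covariance is uniformly bounded below, and we do not know whether this can be done in general. Our calibrated results concern Gaussian noise, and their proof uses the absolute continuity of $b(Z)$. Finally, we have analyzed exact solutions of the convex program and have not studied its discretization.

## Appendix A. Auxiliary Results

**Lemma A.1 (Polynomials).** *For $k\ge1$, $p\in\mathcal P_k$ and $w\in\mathbb C^d$,*
$$
|p(w)|+|\nabla p(w)|+|\nabla^2p(w)|\le C^k(1+|w|^2/k)^{k/2}\|p\|_\gamma\le (C')^ke^{|w|^2/16}\|p\|_\gamma.
$$
*If the law of $Y$ satisfies (SG), then $\|p(Y)\|_q+\|\tilde p(Y)\|_q\le(Cq)^{k/2}\|p\|_\gamma$ for all $q\ge2$.*

*Proof.* We have $\psi_\alpha(w)=\mathbb E(w+\mathrm i\varepsilon)^\alpha/\sqrt{\alpha!}$. Jensen's inequality and the multinomial theorem give
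$$
\sum_{|\alpha|\le k}|\psi_\alpha(w)|^2\le\mathbb E\sum_{j\le k}\frac{|w+\mathrm i\varepsilon|^{2j}}{j!}\le e^k\,\mathbb E\Big(1+\frac{|w+\mathrm i\varepsilon|^2}{k}\Big)^k\le C^k\Big(1+\frac{|w|^2}{k}\Big)^k.
$$
Apply Cauchy–Schwarz, together with $\|\partial_jp\|_\gamma\le\sqrt k\|p\|_\gamma$ and $(1+x/k)^k\le8^ke^{x/8}$. The last assertion follows from $\||Y|\|_{kq}+\||\varepsilon|\|_{kq}\le C\sqrt{kq}$. ∎

**Lemma A.2 (Sampling).** *Let $Y_1,\dots,Y_n$ be independent with average law $H$, and suppose $H(B_L^c)\le e^{-cL^2}$. Then the event $\{h(f_{H_Y},f_H)>\epsilon_n\}$ is negligible.*

*Proof.* For each $z$, the value $f_{H_Y}(z)$ is an average of independent $[0,1]$-valued variables, and its mean is $f_H(z)$. The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. So the Chernoff bound gives
$$
\mathbb P\big(|\sqrt{f_{H_Y}(z)}-\sqrt{f_H(z)}|>t\big)\le2e^{-nt^2}.
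$$
By Minkowski's inequality, the contribution of $B_{2L}$ to $h^2$ has $q$-th moment norm at most $CL^dq/n$. Taking $q=L^2$, it is at most $CL^{d+2}/n$ outside a negligible event. Outside another negligible event, all $Y_i$ lie in $B_L$, and then $B_{2L}^c$ contributes at most $e^{-cL^2}$. ∎

**Lemma A.3 (Pointwise accuracy).** *There is $C_1$ such that the following holds with $\omega=L^{C_1}$. If $f,g$ are Gaussian location mixtures with $h(f,g)\le\epsilon_n$, and $f(z)\ge\omega^2/n$, then*
$$
|\nabla\log g(z)-\nabla\log f(z)|\le\frac{\omega}{\sqrt{nf(z)}}.
$$

*Proof.* Jensen's inequality under the posterior gives
$$
|\nabla\log f|^2\le2\log\big(\gamma(0)/f\big)
$$
for every mixture, as in Jiang and Zhang (2009). Equivalently, $\sqrt{2\log(\gamma(0)/f)}$ is 1-Lipschitz.

Apply this to $\bar f=(f+g)/2$, which satisfies $\bar f(z)\ge1/n$. On the cube $Q$ of half-side $L^{-1/2}$ centered at $z$, we obtain $\bar f\le C\bar f(z)$. Hence
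$$
\|f-g\|_{L^2(Q)}\le C\epsilon_n\sqrt{\bar f(z)}.
$$

The function $f-g$ is entire, with modulus at most $2e^{|\operatorname{Im}w|^2/2}$ at $w$. By Cauchy's estimates, its Taylor polynomial $P$ at $z$ of degree $\lceil2L\rceil$ approximates it on $Q$ within $Cn^{-2}$. The Legendre polynomials satisfy $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$. Expanding $P$ in their rescaled tensor products gives $|P(z)|+|\nabla P(z)|\le L^C\|P\|_{L^2(Q)}$. Therefore
$$
|(f-g)(z)|+|\nabla(f-g)(z)|\le L^{C'}\sqrt{\bar f(z)/n},
$$
where $C'$ does not depend on $C_1$.

Take $C_1=C'+2$. The right side is then $o(\bar f(z))$, so $f(z)/2\le g(z)\le2f(z)$. The conclusion follows from
$$
|\nabla\log g-\nabla\log f|\le\frac{|\nabla(g-f)|+|g-f|\,|\nabla\log f|}{g}
$$
and $|\nabla\log f(z)|\le\sqrt{2L}$. ∎

The next lemma takes the place of regularity of the transport map. For a convex function $\phi$ and $r>0$, put $t=2\sqrt d\,r$ and
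$$
\Delta_r\phi(x)=\sum_{j=1}^d\big[\phi(x+te_j)+\phi(x-te_j)-2\phi(x)\big].
$$

**Lemma A.4 (Second differences).** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $\ell$-Lipschitz, and let $y_0\in\partial\phi(x)$.*

1. *We have $0\le\Delta_r\phi\le C\ell r$, and $\int_{B_a}\Delta_r\phi\le Ca^{d-1}\ell r^2$ for every $a>0$.*
2. *If $|w|\le2r$, then $\phi(x+w)-\phi(x)-y_0\cdot w\le\Delta_r\phi(x)$.*
3. *If $|x'-x|\le r$ and $y\in\partial\phi(x')$, then*
$$
\phi(x)-\phi(x')-y\cdot(x-x')\le r|y-y_0|\le\Delta_r\phi(x).
$$

*Proof.* The pointwise bounds in (1) are immediate. On a coordinate line, the integral of the second difference over $[-a,a]$ equals
$$
\Big(\int_{a-t}^{a}-\int_{-a-t}^{-a}\Big)\big[\phi(x+t)-\phi(x)\big]\,dx\le2\ell t^2.
$$
Integrating over the other coordinates proves (1).

For (2) and (3), subtract an affine function so that $\phi(x)=0$, $y_0=0$ and $\phi\ge0$. The point $x+w$ lies in the convex hull of the points $x\pm te_j$, which proves (2). The left side of (3) is at most $r|y|$. If $y\ne0$, then (2) gives $r|y|\le\phi(x'+ry/|y|)\le\Delta_r\phi(x)$. ∎

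**Lemma A.5 (Smoothing).** *Fix a Schwartz function $\zeta$ whose Fourier transform is supported in $B_1$. Put $\sigma=2/\sqrt L$ and $\zeta_\sigma=\sigma^{-d}\zeta(\cdot/\sigma)$. If $G$ satisfies (SG), $H$ is supported in $B_L$, and $h(f_H,f)\le n^{-3/8}$, then*
$$
\int(1+|x|^2)\,\big|(H-G)*\zeta_\sigma\big|\,dx\le n^{-c}.
$$

*Proof.* By Plancherel's theorem,
$$
\|(H-G)*\zeta_\sigma\|_2\le Ce^{1/(2\sigma^2)}\|f_H-f\|_2\le Cn^{-1/4}.
$$
Use Cauchy–Schwarz inside $B_a$ and fourth moments outside it. For $a\ge1$, the integral is at most $Ca^{2+d/2}n^{-1/4}+CL^4a^{-2}$. Take $a=n^{1/(2d+16)}$. ∎

## Appendix B. Proofs from Section 4

There are two main steps. First, we perturb an oracle's output so that it satisfies (M), at a cost whose leading term has mean zero. Second, we show that optimizing against $\hat b_i$ instead of $b_i$ has only a quadratic cost.

Throughout, $1\le k\le u=o(L)$ and $s=n^{-1/2}e^{\sqrt{uL}}$. Note that $s\to0$ and $\epsilon_n=o(s)$. Write
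$$
J(\kappa)=\frac1n\sum_i\int|\eta-b_i|^2\,d\kappa_i(\eta),
$$
and identify a vector with its list of point masses. By (3.1), $R(\hat\theta)=R_{\mathcal B}+\mathbb EJ(\hat\kappa)$.

### B.1 Correcting the Moments of an Oracle

Let $\Psi$ be the Jacobian matrix of $\psi$.

**Lemma B.1.** *Let $X_i=\delta(Z_i)$ have law $H$. Suppose that $G$ and $H$ satisfy (SG) and $\int\psi\,dH=\int\psi\,dG$. Suppose also that some measurable function $\chi$ with $0\le\chi(x)\le e^{-|x|^2/4}$ satisfies*
$$
D:=\int\chi\,\Psi\Psi^\top dH\succeq\tfrac12e^{-Mu}I.
$$
*Then there is a random variable $Y$, with $\mathbb EY\le e^{Cu}/n$ and $\mathbb EY^2\le1$, such that the following holds outside a negligible event. There is a vector $\mathbf c=(c_1,\dots,c_n)$ with*
$$
\int\psi\,dH_{\mathbf c}=\hat m,\qquad|c_i-X_i|\le\frac s8\,\mathbf 1\{\chi(X_i)>0\},\qquad J(\mathbf c)\le J(X)+Y.
$$

*Proof.* Define
$$
y=\hat m-\int\psi\,dH_X,\qquad D_n=\int\chi\,\Psi\Psi^\top dH_X,\qquad w_n=\frac1n\sum_i\chi(X_i)\Psi(X_i)(X_i-b_i).
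$$
Put $w=\mathbb Ew_n$ and $\xi=|y|+\|D_n-D\|+|w_n-w|$. Each of $y$, $D_n-D$ and $w_n-w$ is a centered i.i.d. average with at most $C^k$ coordinates. The variables $Z_i$, $X_i$ and $b_i$ are sub-Gaussian. Lemma A.1 and the Marcinkiewicz–Zygmund inequality therefore give
$$
\|\xi\|_q\le(Cq)^k/\sqrt n\qquad(q\ge2).\tag{B.1}
$$

For a coefficient vector $a$, let $v_a=\chi\Psi^\top a$, and define $Q(a)$ by
$$
\frac1n\sum_i\psi\big(X_i+v_a(X_i)\big)=\int\psi\,dH_X+D_na+Q(a).
$$
By Lemma A.1, both $\chi(x)\|\Psi(x)\|$ and $\chi(x)^2\|\Psi(x)\|^2\sup_{|x'-x|\le1}\|\nabla^2\psi(x')\|$ are at most $C^k$ for all $x$. Using Taylor's theorem, we can thus choose $\Gamma=e^{Cu}$ so that $\|D^{-1}\|\le\Gamma$, $|w|\le\Gamma$, and
$$
\sup_x|v_a(x)|\le\Gamma|a|,\qquad|Q(a)|\le\Gamma|a|^2\qquad\text{whenever }|a|\le1/\Gamma.
$$

Apply (B.1) with $q=L/u$, which tends to infinity. Since $\sqrt{uL}=u\sqrt q$ and $k\le u$,
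$$
\mathbb P\Big(\xi>\frac{s}{16\Gamma^3}\Big)\le\Big(16\Gamma^3(Cq)^ke^{-u\sqrt q}\Big)^q\le n^{-\sqrt q/2}.
$$
This event is negligible, and we work on its complement.

Consider the continuous map $S(a)=D^{-1}\big(y-(D_n-D)a-Q(a)\big)$ on the ball $|a|\le2\Gamma\xi$, whose radius is at most $1/\Gamma$. On this ball,
$$
|S(a)-D^{-1}y|\le\Gamma\big(2\Gamma\xi^2+4\Gamma^3\xi^2\big)\le6\Gamma^4\xi^2\le\Gamma\xi.
$$
Since $|D^{-1}y|\le\Gamma\xi$, the map sends the ball into itself. Brouwer's theorem gives a fixed point $a$.

Set $c_i=X_i+v_a(X_i)$. The fixed point equation says that $\int\psi\,dH_{\mathbf c}=\hat m$. Also $|v_a|\le2\Gamma^2\xi\le s/8$, and $v_a$ vanishes wherever $\chi$ does. Finally,
$$
J(\mathbf c)-J(X)=2w_n\cdot a+\frac1n\sum_i|v_a(X_i)|^2\le2w^\top D^{-1}y+20\Gamma^5\xi^2=:Y.
$$
Here $w$ and $D$ are deterministic, and $\mathbb Ey=0$. The bounds on $Y$ follow from (B.1) with $q=2$ and $q=4$. ∎

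### B.2 The Cost of Estimating the Posterior Means

**Lemma B.2.** *Assume (SG) and (PC), and let $K\subseteq B_L$. There is a random variable $T\ge0$, with $\mathbb ET\le e^{C\sqrt L}/n$, such that the following holds on $\mathcal E_0$. If $\mathbf c\in K^n$ satisfies $\int\psi\,dH_{\mathbf c}=\hat m$ and $h(f_{H_{\mathbf c}},\hat f)\le s/2$, then the program is feasible, and*
$$
J(\hat\kappa)\le J(\mathbf c)+2T,\qquad\frac1n\sum_i\operatorname{diam}(\operatorname{supp}\hat\kappa_i)\le2\sqrt n\,T.
$$
*If (F) is omitted from the program, the Hellinger condition on $\mathbf c$ may be omitted too.*

*Proof.* **Step 1: Multipliers.** Let $\hat J$ be the objective of the program. Write the constraints as $g_1\le0$ and $g_2\le0$, where
$$
g_1(\kappa)=\Big|\int\psi\,dH_\kappa-\hat m\Big|^2-e^{-2L^2},\qquad g_2(\kappa)=\mathsf{LC}(f_{H_\kappa},\hat f)-s^2.
$$
We have $g_1(\mathbf c)=-e^{-2L^2}$ and $g_2(\mathbf c)\le-s^2/2$, so Slater's condition holds. Hence there are $\mu_1,\mu_2\ge0$, with $\mu_jg_j(\hat\kappa)=0$, such that $\hat\kappa$ minimizes $\hat J+\mu_1g_1+\mu_2g_2$ over all $\kappa$. If (F) is omitted, put $\mu_2=0$. Comparing with $\mathbf c$ gives
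$$
\mu_1e^{-2L^2}+\mu_2s^2/2\le\hat J(\mathbf c)\le4L^2.
$$

The derivative of $\mu_1g_1+\mu_2g_2$ at $\hat\kappa$ in the direction $\kappa-\hat\kappa$ is $\int V\,d(H_\kappa-H_{\hat\kappa})$, where
$$
V=2\mu_1\Big(\int\psi\,dH_{\hat\kappa}-\hat m\Big)\cdot\psi+\mu_2\,\gamma*\Big(1-\frac{4\hat f^2}{(f_{H_{\hat\kappa}}+\hat f)^2}\Big).
$$
The last bracket takes values in $[-3,1]$, which justifies differentiating under the integral. It follows that $V$ belongs to the deterministic class
$$
\mathcal V=\big\{a\cdot\psi+\gamma*g:\ |a|\le e^{2L^2},\ \|g\|_\infty\le e^{2L^2}\big\}.
$$
By first-order optimality, $\hat\kappa_i$ is supported on the minimizers over $K$ of $\eta\mapsto|\eta-\hat b_i|^2+V(\eta)$. By convexity,
$$
\int V\,d(H_{\mathbf c}-H_{\hat\kappa})\le\sum_j\mu_j\big(g_j(\mathbf c)-g_j(\hat\kappa)\big)\le0.\tag{B.2}
$$

**Step 2: Reduction to a Bregman divergence.** Define the convex, $L$-Lipschitz function
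$$
\phi_V(x)=\max_{\eta\in K}\Big\{x\cdot\eta-\tfrac12|\eta|^2-\tfrac12V(\eta)\Big\}.\tag{B.3}
$$
Every $\eta\in\operatorname{supp}\hat\kappa_i$ attains this maximum at $x=\hat b_i$, so $\eta\in\partial\phi_V(\hat b_i)$. For such $\eta$,
$$
|\eta-b_i|^2+V(\eta)=|b_i|^2-2\phi_V(\hat b_i)-2\eta\cdot(b_i-\hat b_i).
$$
On the other hand, $|c_i-b_i|^2+V(c_i)\ge|b_i|^2-2\phi_V(b_i)$. Subtracting and using (B.2), we get
$$
J(\hat\kappa)-J(\mathbf c)\le\frac2n\sum_i\int\big[\phi_V(b_i)-\phi_V(\hat b_i)-\eta\cdot(b_i-\hat b_i)\big]\,d\hat\kappa_i(\eta).\tag{B.4}
$$

**Step 3: Definition of $T$.** Choose $C_0$ so that $\mathbb P(|Z|>C_0\sqrt L)\le1/n$. With $\omega$ from Lemma A.3, let
$$
\mathcal S=\big\{z:\ |z|\le C_0\sqrt L,\ f(z)\ge\omega^2/n\big\}.
$$
Then $\mathbb P(Z\notin\mathcal S)\le L^C/n$. For $z\in\mathcal S$, let $r(z)$ be the smallest integer power of two that is at least $\omega/\sqrt{nf(z)}$. This function takes $O(L)$ values, and
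$$
n^{-1/2}\le r(z)\le1,\qquad f(z)\,r(z)^2\le4\omega^2/n.\tag{B.5}
$$
Put $W_V(z)=\Delta_{r(z)}\phi_V(b(z))$ on $\mathcal S$ and $W_V=0$ elsewhere. Define
$$
T=\sup_{V\in\mathcal V}\frac1n\sum_iW_V(Z_i)+\frac{2L}{n}\sum_i\mathbf 1\{Z_i\notin\mathcal S\}\,(L+|b_i|).
$$

If $Z_i\in\mathcal S$, Lemma A.3 gives $|\hat b_i-b_i|\le r(Z_i)$. By Lemma A.4(3), the integrand in (B.4) is then at most $W_V(Z_i)$, and the support of $\hat\kappa_i$ has diameter at most $2W_V(Z_i)/r(Z_i)$. If $Z_i\notin\mathcal S$, the integrand is at most $2L(L+|b_i|)$, and the diameter is at most $2L$. This proves both inequalities in the lemma.

**Step 4: The mean of $W_V$ for fixed $V$.** By (PC), $b$ is the gradient of a smooth strictly convex function, so it is injective. On $\mathcal S$, its Jacobian determinant is at least $e^{-C\sqrt L}$, and $|b(z)|\le|z|+\sqrt{2L}\le L$. Split $\mathcal S$ according to the value of $r(z)$, and change variables to $x=b(z)$. By (B.5) and Lemma A.4(1),
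$$
\mathbb EW_V(Z)\le\sum_r\frac{4\omega^2}{nr^2}\,e^{C\sqrt L}\int_{B_L}\Delta_r\phi_V(x)\,dx\le\frac{e^{C'\sqrt L}}{n}.\tag{B.6}
$$
This holds for every continuous $V$ on $K$.

**Step 5: Uniformity in $V$.** If $\|g\|_\infty\le e^{2L^2}$, then $\gamma*g$ is entire and is bounded by $e^{CL^2}$ on the polydisc of radius $2L$. By Cauchy's estimates, its Taylor monomial of index $\alpha$ is at most $e^{CL^2}2^{-|\alpha|}$ on $K$. Truncate the series at degree $C'L^2$, and discretize the remaining coefficients and the coordinates of $a$. There are $O(L^{2d})$ of these, and each needs at most $e^{CL^2}$ values. This gives a $1/n$-net $\mathcal V_0$ of $\mathcal V$, in the supremum norm on $K$, with
$$
\log|\mathcal V_0|\le CL^{2d+2}.
$$
Since $\|\phi_V-\phi_{V'}\|_\infty\le\frac12\sup_K|V-V'|$, passing to the net changes $W_V$ by at most $2d/n$.

We have $0\le W_V\le\bar W:=CL$, so $\mathbb Ee^{W_V/\bar W}\le\exp(2\,\mathbb EW_V/\bar W)$. Independence and Jensen's inequality then give
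$$
\mathbb E\max_{V\in\mathcal V_0}\frac1n\sum_iW_V(Z_i)\le2\max_{V\in\mathcal V_0}\mathbb EW_V(Z)+\frac{\bar W\log|\mathcal V_0|}{n}.
$$
By (B.6), this is at most $e^{C\sqrt L}/n$. The second term of $T$ has mean at most
$$
4L^2\,\mathbb P(Z\notin\mathcal S)+2L\,\mathbb E\big[|b(Z)|\mathbf 1\{|b(Z)|>L\}\big]\le L^C/n.\qquad∎
$$

### B.3 Proofs of the Main Results

*Proof of Theorem 4.3.* Let $\delta$ be any map allowed in the definition of $R_*$, and let $H$ be the law of $X_i=\delta(Z_i)$. At least one such map exists: $b(Z)$ has a density by (PC), so we may take $\delta_{\mathcal{DCB}}$. All bounds below are uniform in $\delta$.

We first transfer (ND) from $G$ to $H$. Let $p=a\cdot\psi$ with $|a|=1$, and consider the entire function
$$
g(w)=e^{-w\cdot w/4}\sum_j(\partial_jp(w))^2.
$$
By Lemma A.1, $|g(z+\mathrm i\varepsilon)|\le C^ke^{3|\varepsilon|^2/8}$ for all real $z$ and $\varepsilon$. So $\tilde g(z)=\mathbb Eg(z+\mathrm i\varepsilon)$ is bounded by $C^k$, and $\tilde g*\gamma=g$ by the mean value property. Therefore
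$$
\Big|\int g\,d(H-G)\Big|\le C^k\|f_H-f\|_1\le C^ks\le\tfrac12e^{-Mu}.
$$
Thus Lemma B.1 applies with $\chi(x)=e^{-|x|^2/4}$.

Let $\mathcal E$ be the intersection of $\mathcal E_0$, the event in Lemma B.1, and the event
$$
\big\{\max_i|X_i|\le L-1,\ h(f_{H_X},f_H)\le\epsilon_n\big\}.
$$
By (SG) and Lemma A.2, the complement of $\mathcal E$ is negligible. On $\mathcal E$, the vector $\mathbf c$ lies in $K^n$. Joint convexity of $h^2$ gives $h(f_{H_{\mathbf c}},f_{H_X})\le\frac12\|\mathbf c-X\|_n$. With (4.1), this yields
$$
h(f_{H_{\mathbf c}},\hat f)\le\frac s{16}+\epsilon_n+\frac s8+\epsilon_n\le\frac s2.
$$
So Lemma B.2 applies on $\mathcal E$. In particular, the program is feasible there.

(a) On $\mathcal E$ we have $J(\hat\kappa)\le J(X)+Y+2T$. Hence
$$
\mathbb EJ(\hat\kappa)\le\mathbb EJ(X)+\mathbb EY+2\,\mathbb ET+\mathbb E\big[(J(\hat\kappa)+|Y|)\mathbf 1_{\mathcal E^c}\big].
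$$
By Cauchy–Schwarz, the last term is at most $CL^2\,\mathbb P(\mathcal E^c)^{1/2}$. Add $R_{\mathcal B}$ to both sides and take the infimum over $\delta$.

(b) Consider the difference $\int p\,dH_{\hat\kappa}-\frac1n\sum_i\tilde p(Z_i)$, whose mean is the bias in question. When the program is feasible, (M) bounds it by $e^{-L^2}\|p\|_\gamma$. Otherwise it equals $p(0)-\frac1n\sum_i\tilde p(Z_i)$, whose fourth moment norm is at most $C^k\|p\|_\gamma\le n\|p\|_\gamma$. Infeasibility is negligible, so the difference has root mean square at most $n^{-A}\|p\|_\gamma$.

(c) By the proof of (b), it remains to bound the variance of $\int p\,d\hat H$ given $\mathbf Z$. A fixed polynomial $p$ has supremum and Lipschitz constant at most $L^{C_p}$ on $K$. On $\mathcal E$, the conditional variance is therefore at most
$$
\frac{L^{2C_p}}{n^2}\sum_i\operatorname{diam}(\operatorname{supp}\hat\kappa_i)^2\le\frac{4L^{2C_p+1}\,T}{\sqrt n}.
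$$
This has mean at most $n^{-3/2+o(1)}$. On $\mathcal E^c$, the conditional variance is at most $L^{2C_p}$.

(d) On $\mathcal E$, constraint (F) gives $h(f_{H_{\hat\kappa}},f)\le s+\epsilon_n$. Apply Lemma A.2 conditionally on $\mathbf Z$. Outside a negligible event, $h(f_{\hat H},f)\le s+2\epsilon_n\le2s$.

Now take $\zeta$ in Lemma A.5 to be a probability density. Convolution with $\zeta_\sigma$ moves any measure by at most $C\sigma$ in $W_2$. Combining this with $W_2^2(\mu,\mu')\le2\int|x|^2\,d|\mu-\mu'|$ gives $W_2^2(\hat H,G)\le C\sigma^2+Cn^{-c}$ outside a negligible event. We always have $W_2^2(\hat H,G)\le CL^2$, and the bound on the expectation follows. ∎

*Proof of Corollary 4.4.* If $\nabla\phi$ is $\ell$-Lipschitz, then $\phi^*$ is $1/\ell$-strongly convex. Since $b_i\in\partial\phi^*(X_i)$, identity (3.2) and Theorem 4.3(a) give
$$
\mathcal D_n/\ell\le n^{-1+o(1)}+\mathbb E\int U\,d(\hat H-G).
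$$
Part 2 follows from Theorem 4.3(b).

For part 1, choose an even $\zeta$ in Lemma A.5 whose Fourier transform equals one near the origin. Since $|U(x)|\le C(1+|x|^2)$, that lemma and Theorem 4.3(d) give $\mathbb E\int U*\zeta_\sigma\,d(\hat H-G)\le Cn^{-c}$. Convolution with $\zeta_\sigma$ reproduces polynomials. By Taylor's theorem, $U-U*\zeta_\sigma$ is therefore $C\sigma^\beta$-Lipschitz. Pairing $\hat\theta_i$ with $X_i\sim G$, we obtain
$$
\mathcal D_n\le Cn^{-c}+C\sigma^\beta\sqrt{\mathcal D_n}.
$$
Thus $\mathcal D_n=O(\sigma^{2\beta})=O(L^{-\beta})$. ∎

*Proof of Lemma 4.2.* (1) If $G$ is supported in $B_a$, the posterior density with respect to $G$ is at least $e^{-2a|z|-a^2/2}$. The posterior covariance is therefore at least this multiple of $\operatorname{Cov}(\Theta)$. If $G=G'*\mathcal N(0,\tau^2I_d)$, condition further on the draw from $G'$. The law of total covariance gives the lower bound $\frac{\tau^2}{1+\tau^2}I_d$.

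(2) The left side of (ND) is a positive definite quadratic form on the finite-dimensional space $\mathcal P_k$ modulo constants.

(3) and (4) Let $Q$ be a cube with fixed center and half-side $\ell$, and let $q\in\mathcal P_k$. Expand $q$ in tensor Legendre polynomials on $Q$, and use $|P_j(x)|\le(2\max\{1,|x|\})^j$. This gives
$$
\|q\|_\gamma^2\le C^k(1+\sqrt k/\ell)^{2k}\,\frac1{|Q|}\int_Qq^2.
$$
Apply this to each $\partial_jp$, and use the Gaussian Poincaré inequality $\operatorname{Var}_\gamma(p)\le\sum_j\|\partial_jp\|_\gamma^2$. For (3), take the given cube. For (4), take $Q=[-\sqrt k,\sqrt k]^d$, on which the density times $e^{-|\theta|^2/4}$ is at least $e^{-Ck}$. ∎

*Proof of Theorem 4.5.* Write $K=B_a$. Assumption (PC) holds by Lemma 4.2. The density of $b(Z)$ at $b(z)$ is $f(z)/\det\nabla b(z)$. It is bounded, because $f(z)\le e^{-(|z|-a)_+^2/2}$.

**The oracle.** The vector $m=\int\psi\,dG$ lies in the interior of the convex hull of $\psi(K)$. Otherwise a supporting hyperplane would give a nonzero member of $\mathcal P_k$ that is nonnegative on $K$ and has $G$-integral zero, contrary to assumption.

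Allow the oracle to randomize its output $X$. A minimizer then exists by compactness. The optimal value is a convex function of the prescribed moments, and it is finite near $m$. A subgradient at $m$ gives $V\in\mathcal P_k$ such that every optimal $X$ almost surely minimizes $|\eta-b(Z)|^2+V(\eta)$ over $K$. The function $\phi_V$ in (B.3) is differentiable almost everywhere, so $X=\nabla\phi_V(b(Z))$ almost surely. This proves existence and uniqueness of $\delta_{\mathcal{GCB}}$.

**Nondegeneracy.** Let $H$ be the law of $X$. Since $k\ge2$,
$$
\int(a^2-|x|^2)\,dH=\int(a^2-|x|^2)\,dG>0.
$$
So $H(B_{a'})>0$ for some $a'<a$. When $X$ is in the interior of $K$, it satisfies $b(Z)=X+\frac12\nabla V(X)$. Polynomial maps send null sets to null sets, so the restriction of $H$ to $B_{a'}$ is absolutely continuous. Hence the matrix $D$ of Lemma B.1 is positive definite for $\chi=e^{-|x|^2/4}\mathbf 1_{B_{a'}}$.

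Apply Lemma B.1 with $u=k$ and $M$ large. The corrected points stay in $K$ once $s/8<a-a'$. Lemma B.2 and the proofs of Theorem 4.3(a) and (b) then give calibration and the upper bound on $R(\hat\theta)-R_{\mathcal{GCB}}$.

**Distance to the oracle.** Put $X_i=\delta_{\mathcal{GCB}}(Z_i)$ and
$$
t_i=\phi_V(b_i)-b_i\cdot\hat\theta_i+\tfrac12|\hat\theta_i|^2+\tfrac12V(\hat\theta_i)\ge0.
$$
The same expression vanishes when $\hat\theta_i$ is replaced by $X_i$. Therefore
$$
\frac2n\sum_i\mathbb Et_i=R(\hat\theta)-R_{\mathcal{GCB}}+\mathbb E\int V\,d(\hat H-G).
$$
By calibration, the last term is $O(n^{-2})$. This proves the lower bound on $R(\hat\theta)-R_{\mathcal{GCB}}$, and it shows that $\frac1n\sum_i\mathbb Et_i\le e^{C\sqrt L}/n$.

By (B.3), $\phi_V(b_i+w)\ge\phi_V(b_i)+\hat\theta_i\cdot w-t_i$ for every $w$. Take $w$ of length $r$ in the direction of $\hat\theta_i-X_i$. Lemma A.4(2) gives
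$$
r\,|\hat\theta_i-X_i|\le t_i+\Delta_r\phi_V(b_i).
$$
The variable $b_i$ has a bounded density on $K$, and $\phi_V$ is $a$-Lipschitz. So $\mathbb E\Delta_r\phi_V(b_i)\le Cr^2$ by Lemma A.4(1). Take $r=n^{-1/2}$. ∎

## Appendix C. Proofs from Section 5

*Proof of Theorem 5.1.* We may replace $k$ by $\min\{k,\lfloor L\rfloor\}$. Let $j$ be the largest odd integer not exceeding $k/4$. Put $t=e^{j/4}/\sqrt n$, which tends to zero, and define
$$
dG_1(\theta)=\big(1+t\sin(\sqrt j\,\theta_1)\big)\,d\gamma(\theta).
$$
Write $\mathbb E_0$ and $\mathbb E_1$ for expectation under $\gamma$ and $G_1$. Norms of random variables are taken under $\mathbb E_0$.

Under $\gamma$, the posterior is $\mathcal N(z/2,I_d/2)$. Hence
$$
f_{G_1}(z)/f_\gamma(z)=1+n^{-1/2}\sin(\sqrt j\,z_1/2).
$$
By $1+x\le e^x$ and Hoeffding's lemma, the likelihood ratio $\Lambda$ of the whole sample satisfies $\|\Lambda\|_{40}\le e^{20}$.

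Choose an index $i$ uniformly at random. Let $X$ and $Y$ be the first coordinates of $\hat\theta_i$ and $\rho Z_i$. Let $\psi_j$ be the normalized univariate Hermite polynomial, and put
$$
\beta=\int\psi_j(x)\sin(\sqrt j\,x)\,d\gamma(x),\qquad|\beta|=\frac{e^{-j/2}j^{j/2}}{\sqrt{j!}}\ge cj^{-1/4}.
$$
Calibration at $G_1$ gives $\mathbb E_1\psi_j(X)=t\beta+O(n^{-2})$. Mehler's formula gives $\mathbb E_1\psi_j(Y)=\rho^jt\beta$. Consequently
$$
\big|\mathbb E_0\big[\Lambda\,(\psi_j(X)-\psi_j(Y))\big]\big|\ge c\,t\,j^{-1/4}.\tag{C.1}
$$

We next bound the same quantity from above. Let $g=\psi_j^2+\psi_{j-1}^2=\psi_j^2+(\psi_j')^2/j$. Hermite's differential equation gives $g'(x)=2x\psi_j'(x)^2/j$, so on any interval $g$ is largest at an endpoint. Thus
$$
|\psi_j(X)-\psi_j(Y)|\le\sqrt j\,|X-Y|\,W,\qquad W=\sqrt{g(X)+g(Y)}.
$$
We have $\int g\,d\gamma=2$. Gaussian hypercontractivity gives $\|g\|_\gamma\le2\cdot3^j$ and $\|g^2\|_\gamma\le4\cdot49^j\le4n$. Under $\mathbb E_0$ the variable $Y$ is standard normal, and $g^2$ has degree $4j\le k$. So calibration at $\gamma$ gives
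$$
\|W\|_2\le C,\qquad\|W\|_4\le C\,3^{j/2}.
$$
By interpolation, $\|W\|_{40/19}\le C\,3^{j/20}$.

Apply Hölder's inequality to (C.1) with exponents $2$, $40/19$ and $40$. This gives
$$
\mathbb E_0|X-Y|^2\ge\frac{c\,e^{j/2}\,3^{-j/10}}{j^{3/2}\,n}\ge\frac{c\,e^{j/3}}{n}\ge\frac{c\,e^{k/12}}{n}.
$$
By calibration, the last term of (3.3) is $O(n^{-2})$. The theorem follows from (3.3). ∎

*Proof of Corollary 5.2.* The upper bounds follow from Lemma 4.2(4) and Theorem 4.3 with $u=k$, after enlarging $M$.

For the lower bounds, we check that $\gamma$ and $G_1$ belong to $\mathcal G$. Condition (SG) and the density bound are immediate for large $M$. The posterior under $G_1$ has density at least $1/3$ with respect to the posterior under $\gamma$, so its covariance is at least $I_d/6$. Thus Theorem 5.1 applies. If $k_n\ge c\log n$ along a subsequence, it gives $\mathfrak R_n(k_n)\ge n^{-1+c'}$ along that subsequence for some $c'>0$. ∎

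*Proof of Theorem 5.3.* Theorem 1 of Polyanskiy and Wu (2020) states that the univariate NPMLE has at most $C(\max_iZ_i-\min_iZ_i)^2$ atoms. Combine this with the Dvoretzky–Kiefer–Wolfowitz inequality. With probability at least $1-1/n$, all of the following hold:

- The event $\mathcal E_0$ occurs.
- The measure $\hat G$ has $N\le CL$ atoms.
- Every interval $I$ contains at most a fraction $|I|/2+n^{-1/3}$ of the points $\rho Z_i$.

Work on this event. We have
$$
\int x^2\,d\hat G=\int z^2\hat f-1\ge\int\min\{z^2,L^2\}f-2L^2\epsilon_n-1\ge1-L^C/\sqrt n.
$$
The density $f=\mathcal N(0,2)$ is at positive Hellinger distance from the family of unit-variance Gaussians, so $N\ge2$. The fitted posterior mean is then strictly increasing, and the $\hat b_i$ are almost surely distinct.

The optimal coupling is monotone, so it splits at most $N-1$ of the $n$ source points. Barycentric projection therefore lowers the second moment by at most $NL^2/n$. It follows that
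$$
\mathbb E\|\hat\theta\|_n^2\ge1-L^C/\sqrt n.
$$

The outputs take at most $2N$ distinct values. The intervals of radius $1/(4N)$ around these values contain at most a fraction $\frac12+2Nn^{-1/3}\le\frac23$ of the points $\rho Z_i$. Hence $\|\hat\theta-\rho\mathbf Z\|_n^2\ge1/(48N^2)$ on the event. Substituting both bounds into (3.3) gives
$$
R(\hat\theta)-R_{\mathcal{DCB}}\ge cL^{-2}-L^C/\sqrt n\ge c'L^{-2}.\qquad∎
$$
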